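# Pure Equilibria and a Complexity Lower Bound for the Discrete Power Control Game With Fading and Idle Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xing and Chandramouli proposed a learning algorithm for discrete power control games that have only mixed equilibria, and analyzed it for two users with two power levels. We ask when such games arise and how far that analysis can be extended. Users share one cell, have independent channels, and maximize expected throughput per unit power without knowing the current channel state. We first prove that a pure equilibrium exists, for all finite sets of levels, under static, Rayleigh, Rice, Nakagami, or lognormal channels. This fails once users are sometimes idle. For each of these laws and each fixed rational idle probability in (0,1), computing an equilibrium to within a small constant relative error in utility is PPAD-hard. Deciding whether a pure equilibrium exists is NP-hard. Both results hold with identically distributed channels, at arbitrarily light load, and with at most two levels per user. The levels depend on the user, and their range in decibels is linear in the number of users. We also give explicit examples with on–off channels. In one of them, three users share two levels and the unique equilibrium is mixed. For every penalty parameter, the mean differential equation of the algorithm fails to converge to it from almost every starting point.**

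***Index Terms*—Computational complexity, fading, game theory, power control, stochastic learning.**

## I. INTRODUCTION

A data terminal values the number of bits that it delivers per unit of battery energy. When transmit power is continuous and the channel is static, the resulting game has a unique Nash equilibrium [1]. Practical transmitters have finitely many levels. Xing and Chandramouli [2] studied the finite game and proposed two learning algorithms for it. The first, DSLPC-I, is of reward-inaction type. The second, DSLPC-II, adds a small penalty as in [3] and is intended for games without a pure equilibrium. Its convergence analysis covers two users with two levels each. Larger cells and fading channels are examined by simulation.

Two questions remain. The two-level examples worked out in [2] have pure equilibria, so it is not clear which channels produce a game without one. Nor is it clear whether the equilibria of such games can be learned when there are more than two users. Our results are the following.

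- Under the usual fading laws a pure equilibrium always exists (Theorem 1). The case for which DSLPC-II was designed therefore arises in neither the static nor the Rayleigh model.
- If users are also idle with a fixed probability, however small, approximate equilibria become PPAD-hard to compute (Theorem 2). This is the main result. It holds in one lightly loaded cell, for relative approximation and with a wide range of received powers.
- With on–off channels, rare idling, and a wide enough power range, a generic overloaded cell has no pure equilibrium on any sufficiently fine grid (Theorem 3).
- With on–off channels, the stability of the mean dynamics of DSLPC-II already fails for three users and two levels (Theorem 4).

For static channels, monotonicity arguments in power control are well established [1], [4]. Bacci *et al.* [5] prove the existence of pure equilibria in a closely related finite game. Energy-efficient games in which users adapt to the channel state are studied in [6]. The proof of Theorem 1 uses the single-crossing method of [7], [8], with an additional step needed for Rice fading.

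Exponential lower bounds are known for particular families of learning rules in specially designed matrix games [9], [10]. Theorem 2 is conditional on a complexity assumption, but it applies to every algorithm and uses the physical utility. Simulating gates by players goes back to [11], and we reduce from the problem of [12]. The nearest hardness result that we know is that of Chen and Peng [13] for first-price auctions with independent values and a special tie-breaking rule. As in an auction, the difficulty is that no interaction graph is available: every user hears every other through the same sum. The mechanism of Theorem 3 resembles that of Varian's pricing model [14], and Theorem 4 is in the spirit of Jordan's three-player example [15].

Section II collects the tools, and Section III defines the game. Section IV proves the existence theorem and Section V the lower bound. Section VI gives the explicit examples, and Section VII concludes.

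## II. MATHEMATICAL PRELIMINARIES

### A. Log-Concavity and Total Positivity

A nonnegative kernel $K$ is TP2 if $K(x,y)K(x',y')\ge K(x,y')K(x',y)$ whenever $x<x'$ and $y<y'$. Increasing changes of variable preserve this property. We use three classical facts.

1. If $k$ is log-concave, then $k(x-y)$ is TP2. If $K_1$ and $K_2$ are TP2, so is $\int K_1(x,s)K_2(s,y)\,d\mu(s)$ for a positive measure $\mu$ [16].
2. A convolution of log-concave functions is log-concave. In particular, a log-concave density has log-concave distribution and survival functions [17].
3. If independent variables have log-concave survival functions, so does their sum [18]. Changing signs gives the same statement for distribution functions.

### B. Circuits With Feedback

*Definition 1:* A *circuit* consists of variables and gates. Each variable is the output of exactly one gate, the variables of a gate are distinct, and cycles are allowed. A *solution* gives each variable a value in $\{0,1,\bot\}$ subject to the rules below. The values 0 and 1 are called *Boolean*.

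- NOR has two inputs and one output. The output is 0 if some input is 1, and is 1 if both inputs are 0.
- NOT has one input and one output. If the input is Boolean, the output is its negation.
- PURIFY has one input and two outputs, at least one of which is Boolean. If the input is Boolean, both outputs equal it.
- SPLIT is the same as PURIFY, except that both outputs equal the negation of a Boolean input.

Finding a solution of a circuit of NOR and PURIFY gates is PPAD-complete [12].

*Lemma 1:* Consider circuits of NOR, NOT, and SPLIT gates in which each variable is an input of at most one gate. Finding a solution is PPAD-hard. Deciding whether an entirely Boolean solution exists is NP-hard.

*Proof:* Start from a circuit of NOR and PURIFY gates. If several gates read one variable, let them read separate leaves of a tree of PURIFY gates rooted at it. A Boolean value reaches every leaf, so a solution of the new circuit solves the old one. Then replace each PURIFY by a NOT followed by a SPLIT.

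For the second claim we reduce from satisfiability. A SPLIT whose first output returns to its input through a NOT supplies a free Boolean variable at its second output. The given formula can be evaluated from these variables by the available gates. Let $z$ be its value. Add a NOR with inputs $z,v$ and output $u$, and join $u$ to $v$ through two NOT gates. This loop has a Boolean solution exactly when $z=1$. ∎

## III. PROBLEM FORMULATION

### A. Utility Function and Power Control Game

There are $N$ users and one base station with noise power $\sigma^2$. User $i$ has path gain $h_i$ and transmits at power $p_i$. We describe its choice by the *level* $x_i=h_ip_i/\sigma^2$, which belongs to a finite set $S_i\subset(0,\infty)$.

In each slot the path gains are multiplied by independent random variables $Y_1,\dots,Y_N\ge0$, which the users do not see when choosing. The event $Y_i=0$ means that user $i$ is idle or blocked. The static model of [2] is $Y_i\equiv1$. With spreading gain $G$ and frames of $M\ge2$ bits, the signal-to-interference ratio (SIR) and the noncoherent FSK efficiency function are

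$$\gamma_i=\frac{GY_ix_i}{1+\sum_{j\ne i}Y_jx_j},\qquad f(\gamma)=(1-e^{-\gamma/2})^M. \tag{1}$$

Up to a positive constant depending on $i$, the expected throughput per unit power is

$$u_i=\Phi_i/x_i,\qquad \Phi_i=E[f(\gamma_i)\mid Y_i>0]. \tag{2}$$

When the other users randomize, the expectation also covers their choices.

Let $\tilde Y_i$ have the law of $Y_i$ given $Y_i>0$, and let $\Gamma$ have distribution function $f$. Take these independent of each other and of the other users, and put $T=G\tilde Y_i/\Gamma$. Then

$$\Phi_i=P\Big(1+\sum_{j\ne i}Y_jx_j\le x_iT\Big). \tag{3}$$

The function $\gamma f'(\gamma)/f(\gamma)=M(\gamma/2)/(e^{\gamma/2}-1)$ decreases strictly from $M$ to 0. Hence $f(\gamma)/\gamma$ increases up to a unique maximizer $\gamma^*$ and then decreases. The *load* of the cell is $(N-1)\gamma^*/G$.

*Definition 2:* A profile of mixed strategies is an *$\varepsilon$-equilibrium* if each user obtains at least $1-\varepsilon$ times the utility of its best response. The case $\varepsilon=0$ is a Nash equilibrium.

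### B. The Learning Algorithms

Suppose that each user has two levels, and let $q_i$ be the probability of the higher one. Let $a_i\in\{0,1\}$ indicate whether it was chosen. The reward $r_i\in[0,1]$ is a fixed positive multiple of $f(\gamma_i)/x_i$. The linear reward-penalty update underlying DSLPC-II is

$$q_i\leftarrow q_i+b\,[\,r_i(a_i-q_i)+\rho(1-r_i)(1-a_i-q_i)\,].$$

Here $b$ is the step size and $\rho$ is the ratio of penalty to reward. DSLPC-I is the case $\rho=0$. Write $\bar r_i^{\rm hi}$ and $\bar r_i^{\rm lo}$ for the expected rewards of the two levels. The mean ordinary differential equation (ODE) is

$$\dot q_i=q_i(1-q_i)(\bar r_i^{\rm hi}-\bar r_i^{\rm lo})+\rho\big[(1-q_i)^2(1-\bar r_i^{\rm lo})-q_i^2(1-\bar r_i^{\rm hi})\big]. \tag{4}$$

## IV. CHANNELS THAT ALWAYS GIVE A PURE EQUILIBRIUM

*Theorem 1:* Let each $Y_j$ be a positive constant or have a density $g_j$ that is positive and continuously differentiable on $(0,\infty)$. Assume one of the following.

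- (L) Every $g_j(y)$ is log-concave in $y$.
- (D) Every $g_j(e^t)$ is log-concave in $t$.

Then the game has a pure Nash equilibrium for all $N$, $G$, and $S_1,\dots,S_N$. Starting from the lowest levels, iteration of the largest best responses reaches one after at most $\sum_i(|S_i|-1)$ changes.

Condition (D) covers Rayleigh, Nakagami, and lognormal gains. A Rice gain has density proportional to $e^{-cy}I_0(\sqrt{c'y})$. It satisfies (L), because $I_0(\sqrt t)=\prod_n(1+t/j_{0,n}^2)$, where $j_{0,n}$ are the positive zeros of $J_0$. When the Rice factor exceeds one, (D) fails.

*Proof:* Fix users $i\ne j$ and the levels of all the others. Put

$$Z=1+\sum_{l\ne i,j}Y_lx_l,\qquad \psi(x,y)=P(Z+y\le xT)>0 .$$

*Step 1: $\psi$ is TP2.* The function

$$\frac{\gamma f''(\gamma)}{f'(\gamma)}=-\frac\gamma2+(M-1)\frac{\gamma/2}{e^{\gamma/2}-1}$$

is decreasing, so $\ln\Gamma$ has a log-concave density.

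Under (D), $\ln T$ has a log-concave density $k$ by Fact 2. The function $\ln P(Y_l\le y)$ is nondecreasing and concave in $\ln y$, and hence concave in $y$. By Fact 3, the distribution function $F_Z$ is log-concave. Fact 1 now applies to

$$\psi(x,y)=\int_0^\infty k(\ln s-\ln x)\,F_Z(s-y)\,\frac{ds}{s}.$$

Under (L), $\ln P(Y_i\ge y)$ is nonincreasing and concave in $y$, and hence concave in $\ln y$. By Fact 2, $\bar F(t)=P(\ln T\ge t)$ is log-concave. If $Z$ is constant, then $\psi(x,y)=\bar F(\ln(Z+y)-\ln x)$ is TP2. Otherwise $Z$ has a log-concave density $g_Z$, and Fact 1 applies to

$$\psi(x,y)=\int_0^\infty \bar F(\ln s-\ln x)\,g_Z(s-y)\,ds .$$

*Step 2: a weak preference for more power persists when $x_j$ rises.* Write $\Phi(x,v)=E\psi(x,vY_j)$ for the value of $\Phi_i$ at $x_i=x$ and $x_j=v$. Fix $x<x'$ and let

$$R(v)=\ln\frac{\Phi(x',v)/x'}{\Phi(x,v)/x}.$$

We show that $R(v)\ge0$ implies $R(v')\ge0$ for $v'>v$. If $Y_j$ is constant, Step 1 shows that $R$ is nondecreasing.

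Otherwise put $\lambda(y)=1+yg_j'(y)/g_j(y)$. Under (D), $\lambda$ is nonincreasing. Under (L) it need not be, but both $y$ and the negative part of $g_j'/g_j$ are nondecreasing. Thus in both cases

$$\min\{\lambda,1\}\ \text{ is nonincreasing.} \tag{5}$$

In particular, $yg_j(y)$ is unimodal and bounded, so its derivative $\lambda g_j$ is integrable. We may therefore differentiate $\Phi(x,v)=\int\psi(x,y)g_j(y/v)\,dy/v$ and obtain

$$\chi(x):=-v\,\partial_v\ln\Phi(x,v)=\frac{\int\lambda(y/v)\,\psi(x,y)\,g_j(y/v)\,dy}{\int\psi(x,y)\,g_j(y/v)\,dy}. \tag{6}$$

Differentiating (2) instead gives

$$-v\,\partial_v\Phi=E\Big[\gamma_if'(\gamma_i)\frac{vY_j}{Z+vY_j}\Big]<E[\gamma_if'(\gamma_i)]=x\,\partial_x\Phi . \tag{7}$$

Suppose that $R(v)\le0$. By the mean value theorem, $x\,\partial_x\ln\Phi\le1$ at some point $x_0\in[x,x']$. By (7), $c:=\chi(x_0)<1$.

By (5), the function $\lambda(y/v)-c$ is positive on an initial interval and nonpositive afterward. By (6), its integral against $\psi(x_0,y)g_j(y/v)$ is zero. Multiplying the integrand by a nondecreasing positive weight makes the integral nonpositive, and a nonincreasing weight makes it nonnegative. By Step 1, $\psi(x',y)/\psi(x_0,y)$ is nondecreasing in $y$, and $\psi(x,y)/\psi(x_0,y)$ is nonincreasing. Hence $\chi(x')\le c\le\chi(x)$, and

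$$vR'(v)=\chi(x)-\chi(x')\ge0 .$$

Thus $R'\ge0$ wherever $R\le0$, so $R$ cannot pass from a nonnegative value to a negative one.

*Step 3: iteration.* A best response is weakly preferred to all lower levels. By Step 2, this remains true when the other users raise their levels one at a time. The largest best response is therefore nondecreasing in the others' levels. Starting from the lowest profile, levels can only rise, and the iteration stops at a pure equilibrium. ∎

## V. A LOWER BOUND FOR CELLS WITH IDLE USERS

In this section the gains are independent copies of a variable $Y$ such that, for some $c>0$,

$$\beta=P(Y=0)\in(0,1)\cap\mathbb Q,\qquad EY^2<\infty,\qquad P(0<Y\le t)=O(t^c). \tag{8}$$

Any of the static, Rayleigh, Rice, Nakagami, or lognormal laws satisfies (8) once idling with probability $\beta$ is added.

*Theorem 2:* Fix $M\ge2$ and a law satisfying (8). There are $\varepsilon>0$ and $\nu_0$ with the following property. Fix any integer $\nu\ge\nu_0$. Consider cells with $G=\nu N$ in which each user has at most two levels, given as rational numbers in $[1,\beta^{-N-2}]$. Then:

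1. Finding an $\varepsilon$-equilibrium is PPAD-hard.
2. It is NP-hard to distinguish cells that have a strict pure Nash equilibrium from cells that have no pure $\varepsilon$-equilibrium.

The load of these cells is below $\gamma^*/\nu$, which can be made arbitrarily small.

The proof arranges the levels in widely separated tiers. A transmission then succeeds essentially when no active user occupies a higher tier, since the spreading gain protects users in the same tier from one another. We first show that the game reduces to a linear threshold system, and then build circuits in that system.

### A. Reduction to a Tier System

A *tier system* has tiers $1,\dots,D$ and $N_0$ users. User $i$ has two tiers $l_i<m_i$, a bias $\theta_i\in\{0,1,3/2\}$, and a *spin* $s_i\in[-1,1]$. Every tier belongs to some user. User $i$ places charge $-s_i$ on tier $l_i$ and charge $s_i$ on tier $m_i$. Its *field* is

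$$H_i=\theta_i+\text{total charge of the other users on the tiers in }(l_i,m_i]. \tag{9}$$

Put $w=\ln(1/\beta)$. We identify the spin with the probability $q_i$ of the higher level through

$$1-(1-\beta)q_i=\beta^{(1+s_i)/2}. \tag{10}$$

This is an increasing bijection from $[0,1]$ to $[-1,1]$.

*Lemma 2:* Let $\nu$ be a sufficiently large constant. From a tier system one can construct in polynomial time a cell as in Theorem 2. It consists of the $N_0$ given users, with two levels each, and further users with one level each. For every mixed profile and every $i\le N_0$,

$$\Big|\frac2w\ln\frac{u_i^{\rm hi}}{u_i^{\rm lo}}-H_i\Big|\le\frac1{20}. \tag{11}$$

*Proof:* Let $B=\max\{10N_0,B_0\}$, where $B_0$ is a large integer constant. Let $n_y$ be the number of given users having $y$ as a tier. Define

$$X_0=1,\qquad X_y=X_{y-1}\,\beta^{-B-n_y/2}.$$

Give user $i$ the levels $X_{l_i}$ and $X_{m_i}\beta^{(1+\theta_i)/2}$, which we assign to tiers $l_i$ and $m_i$. In each tier $y$, add $B$ users with the single level $X_y$. Then $N=N_0+BD=O(B^2)$ and $X_D=\beta^{-N}$.

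Put $\eta=w/160$ and $\kappa=\beta^{-2}$. Round each level to a rational number within a factor $e^{\eta}$. Every level in tier $y$ then lies in $[X_y/\kappa,\kappa X_y]$.

*The ideal success probability.* Let $\Pi(y)$ be the probability that no user other than $i$ is active in a tier above $y$. By (10), a two-level user $j$ contributes to $\Pi(y)$ the factor

$$\beta^{\left[(1-s_j)\mathbf 1\{l_j>y\}+(1+s_j)\mathbf 1\{m_j>y\}\right]/2}.$$

Each one-level user above $y$ contributes $\beta$. Hence

$$\ln\frac{\Pi(m_i)}{\Pi(l_i)}=w\Big[B(m_i-l_i)+\frac12\Big(\sum_{l_i<y\le m_i}n_y-1\Big)+\frac{H_i-\theta_i}2\Big].$$

Before rounding, the logarithm of the ratio of user $i$'s two levels is

$$w\Big[B(m_i-l_i)+\frac12\sum_{l_i<y\le m_i}n_y-\frac{1+\theta_i}2\Big].$$

The difference of these expressions is $wH_i/2$. It therefore suffices to prove that, at any level $x$ in tier $y$,

$$e^{-\eta}\,\Pi(y)\le\Phi_i\le e^{\eta}\,\Pi(y). \tag{12}$$

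Indeed, the error in $\ln(u_i^{\rm hi}/u_i^{\rm lo})$, including rounding, is then at most $4\eta=w/40$. Below, $C$ denotes constants depending only on the law of $Y$.

*The lower bound in (12).* Let $\mathcal A$ be the event defining $\Pi(y)$, and let $I=1+\sum_{j\ne i}Y_jx_j$. Then

$$E[I\mid\mathcal A]\le1+N\kappa X_yE\tilde Y\le CNx .$$

Markov's inequality, applied for each value of $T$, gives

$$P(I>xT\mid\mathcal A)\le E\min\{1,\ C\Gamma/(\nu\tilde Y_i)\}.$$

The right side tends to zero as $\nu\to\infty$. By (3), this proves the lower bound for large $\nu$.

*The upper bound in (12).* Put $Q=\beta^{-B}$, and set $\Pi(y)=1$ for $y\ge D$. We have

$$X_{y+1}/X_y\ge Q,\qquad \Pi(y+1)/\Pi(y)\le\beta^{-B-N_0}\le Q^{1.1}.$$

Let $d\ge0$ be the least integer with $T\le Q^{d+3/4}$. If $I\le xT$, then every other user in a tier above $y+d$ has $Y_j\le\kappa^2Q^{-1/4}$. Let

$$\delta=P(0<Y\le\kappa^2Q^{-1/4})=O(Q^{-c/4}).$$

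Allowing these small positive gains increases each factor of $\Pi(y+d)$ by at most $\delta$, and each factor is at least $\beta$. Therefore

$$P(I\le xT\mid T)\le(1+\delta/\beta)^N\,Q^{1.1d}\,\Pi(y).$$

Since $f(\gamma)\le\gamma^2/4$, we have $P(T>t)=Ef(G\tilde Y_i/t)\le CG^2/t^2$. Each value $d\ge1$ thus has probability at most $CG^2Q^{-2d+1/2}$. Summing over $d$ gives

$$\frac{\Phi_i}{\Pi(y)}\le(1+\delta/\beta)^N\Big(1+CG^2\sum_{d\ge1}Q^{0.5-0.9d}\Big).$$

Both $N$ and $G$ are $O(B^2)$, whereas $Q$ is exponential in $B$. The right side is therefore at most $e^\eta$ when $B_0$ is large. ∎

If $H_i\ge0.1$, then (11) gives $u_i^{\rm hi}\ge e^{w/40}u_i^{\rm lo}$. In an $\varepsilon$-equilibrium this forces $1-q_i\le\varepsilon/(1-e^{-w/40})$. The case $H_i\le-0.1$ is symmetric. By (10), we can fix $\varepsilon>0$, depending only on $\beta$, so that every $\varepsilon$-equilibrium satisfies

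$$H_i\ge0.1\ \Rightarrow\ s_i\ge0.9,\qquad H_i\le-0.1\ \Rightarrow\ s_i\le-0.9. \tag{13}$$

### B. Construction of the Gates

Take a circuit as in Lemma 1, with $n$ variables, and put $K=2n+10$. Each variable will be carried by one user, called a *wire*. Wires whose tiers interleave disturb one another. Each wire is therefore driven by $K$ *amplifier* users, which outweigh this disturbance.

Give each gate its own block of consecutive tiers. For a gate with two outputs, these are, in increasing order,

$$\mathsf a^2_1,\dots,\mathsf a^2_K,\ \mathsf o^2,\ \mathsf e^2,\quad \mathsf a^1_1,\dots,\mathsf a^1_K,\ \mathsf o^1,\ \mathsf e^1,\quad \mathsf c_1,\mathsf c_2,\mathsf c_3,\mathsf c_4 .$$

For a gate with one output, omit $\mathsf c_3$, $\mathsf c_4$, and the tiers with superscript 2. Output $k$ of the gate has the following users.

- Two *comparators* have tiers $(\mathsf e^k,\mathsf c_{2k-1})$ and $(\mathsf e^k,\mathsf c_{2k})$, and a common bias $\vartheta_k$.
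- The $K$ amplifiers have tiers $(\mathsf a^k_j,\mathsf e^k)$ for $j=1,\dots,K$, and bias 0.
- The wire has bias 0. Its tiers are the *source* $\mathsf o^k$ and a *target*, which is tier $\mathsf c_1$ of the gate reading this variable. If no gate reads it, the target is a new tier outside all blocks.

Take $\vartheta_1=1$ for NOR, $\vartheta_1=0$ for NOT, and $(\vartheta_1,\vartheta_2)=(0,3/2)$ for SPLIT.

The *value* of a wire is its charge on its target. It equals the spin if the target is above the source, and the negative of the spin otherwise. For a given gate, let $t$ be the sum of its input values, and let $t_1,t_2$ be its output values. Define

$$\zeta_1=t+\vartheta_1,\qquad \zeta_2=t-t_1+\vartheta_2 .$$

*Lemma 3:* Under (13), $\zeta_k\ge0.1$ implies $t_k\le-0.9$, and $\zeta_k\le-0.1$ implies $t_k\ge0.9$.

*Proof:* Let $s,s'$ be the spins of the comparators of output $k$, and let $\alpha_1,\dots,\alpha_K$ be those of its amplifiers. A user with both tiers in the interval of (9) contributes zero. Reading off the remaining charges gives the fields:

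$$\begin{aligned}\text{first comparator:}&\quad \zeta_k,\\ \text{second comparator:}&\quad \zeta_k+s,\\ \text{amplifier } j:&\quad -s-s'-t_k+\textstyle\sum_{j'<j}\alpha_{j'} .\end{aligned} \tag{14}$$

For the wire, let $F(y)$ be the total charge of the other users above tier $y$. This is the sum of their spins $s_j$ over those $j$ with $l_j\le y<m_j$. The field of the wire, oriented toward its target, is $F(\text{source})-F(\text{target})$. The only amplifiers that contribute are its own. At most five comparators contribute, and each other wire contributes at most 1 in absolute value. The oriented field is therefore

$$\sum_{j=1}^K\alpha_j+\Delta,\qquad|\Delta|\le n+5. \tag{15}$$

Suppose that $\zeta_k\ge0.1$. By (13) and (14), first $s\ge0.9$ and then $s'\ge0.9$. By induction on $j$, each amplifier has field at most $-0.8$ and spin at most $-0.9$. The quantity (15) is then at most $-0.9K+n+5<-1$, so $t_k\le-0.9$. The other case is symmetric. ∎

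### C. Proof of Theorem 2

Apply Lemma 2 to this tier system and take an $\varepsilon$-equilibrium. Decode a wire as 1 if its value is at least $0.9$, as 0 if it is at most $-0.9$, and as $\bot$ otherwise. Lemma 3 shows that each gate is satisfied.

- *NOT.* Here $\zeta_1=t$, so a Boolean input is negated.
- *NOR.* If some input is 1, then $\zeta_1\ge0.9-1+1=0.9$ and the output is 0. If both inputs are 0, then $\zeta_1\le-0.8$ and the output is 1.
- *SPLIT.* If $|t|\ge0.1$, the first output is Boolean. Otherwise $\zeta_2\ge0.4$ and the second output is Boolean. If $t\ge0.9$, then $t_1\le-0.9$ and $\zeta_2\ge3.3$, so both outputs are 0. If $t\le-0.9$, then $t_1\ge0.9$ and $\zeta_2\le-0.3$, so both outputs are 1.

The decoded values solve the circuit. By Lemma 1, this proves part 1.

A pure $\varepsilon$-equilibrium decodes to a Boolean solution. Conversely, take a Boolean solution and give the wires the corresponding values $\pm1$. For each output $k$, give its comparators spin $-t_k$ and its amplifiers spin $t_k$.

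For every gate type, $\zeta_k$ has the sign of $-t_k$ and $|\zeta_k|\ge1/2$. By (14), the second comparator has field $\zeta_k-t_k$, and amplifier $j$ has field $jt_k$. Together with (15), this shows that every field has the sign of the corresponding spin and absolute value at least $1/2$. By (11), the profile is a strict pure equilibrium. Lemma 1 now gives part 2. ∎

*Remark 1:* Consider any learning rule that can be simulated in time polynomial in the size of the cell and the number of slots. Suppose that, in all these cells, it reaches an $\varepsilon$-equilibrium within polynomially many slots with probability at least $1/2$. Then every problem in PPAD has a randomized polynomial-time algorithm. This applies even to centralized rules that know the whole game.

*Remark 2:* The users can be given a common set of transmit powers without changing the exact equilibria. Take $h_i=\sigma^2\Lambda^{-i}$ and offer every user the set $\bigcup_j\Lambda^jS_j$. A level $x$ earns at most $\min\{1/x,\ G^2xE\tilde Y^2/4\}$. A level in $S_i$ always earns at least $2^{-O(N)}$, because all other users are idle with probability $\beta^{N-1}$. For a suitable $\Lambda=2^{O(N)}$, all the new levels are strictly dominated.

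## VI. EXPLICIT EXAMPLES

In this section the channels are on–off: $Y_i=0$ with probability $\beta$, and $Y_i=1$ otherwise.

### A. Overloaded Cells With Fine Quantization

The absence of pure equilibria does not require coarse levels. Put $a=\gamma^*/G$.

*Theorem 3:* Suppose that the load exceeds one and that $G/\gamma^*$ is not an integer. There is $\beta_0>0$ such that the following holds for $0<\beta<\beta_0$. Let each user's levels range over a compact interval of positive numbers containing

$$[\,a,\ a\beta^{1-N}/f(\gamma^*)\,]. \tag{16}$$

Then the continuous game has no pure equilibrium. Neither does the game on any sufficiently fine grids in these intervals.

*Proof:* Utility increases strictly on $(0,a]$. Level $a$ earns at least $\beta^{N-1}f(\gamma^*)/a$, while level $x$ earns at most $1/x$. All best responses over $(0,\infty)$ therefore lie in (16), and the power limits can be ignored.

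Suppose that pure equilibria exist along a sequence $\beta\to0$. Put $S=1+\sum_jx_j$. Pass to a subsequence on which $1/S\to\xi_0$ and $x_i/S\to\xi_i$. These limits sum to one.

Let $\hat\gamma_i=Gx_i/(S-x_i)$ be the SIR when all users are active. User $i$ earns at most $(f(\hat\gamma_i)+N\beta)/x_i$. The level $a(S-x_i)$ would give it a success probability of at least $f(\gamma^*)$. Comparing the two utilities yields

$$\frac{f(\hat\gamma_i)+N\beta}{\hat\gamma_i}\ge\frac{f(\gamma^*)}{\gamma^*}.$$

If $\xi_i>0$, then $\hat\gamma_i$ is bounded away from zero. It follows that $\hat\gamma_i\to\gamma^*$ and $\xi_i=a/(1+a)$.

If $\xi_0>0$, then every $\xi_i$ is positive, because $x_i\ge a$. Thus $Na/(1+a)<1$, so the load is below one. If $\xi_0=0$, then $ka/(1+a)=1$ for some integer $k$, so $1/a=k-1$. Both cases contradict the hypotheses.

Finally, fix $\beta<\beta_0$. By continuity, any limit point of pure equilibria on grids of vanishing mesh would be a pure equilibrium of the continuous game. ∎

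For the values $M=80$ and $G=100$ used in [1], we have $\gamma^*\approx12.42$ and $G/\gamma^*\approx8.05$. The theorem then applies to every $N\ge10$.

### B. Three Users and Two Levels

Take $M=80$, $G=100$, and $\beta=10^{-4}$. Three users choose between 0.4 mW and 1 W. Their path gains are in the ratio $1:50:2500$, scaled so that

$$S_1=\{50,50^3\},\qquad S_2=\{50^2,50^4\},\qquad S_3=\{50^3,50^5\}.$$

*Theorem 4:* This game has a unique Nash equilibrium $q^*$, and all three users randomize in it. There is a neighborhood $U$ of $q^*$ with the following property. For every $\rho\ge0$ and Lebesgue-almost every initial point, the solution of (4) lies outside $U$ at arbitrarily large times.

*Proof:* Consider an active user. If another active user has a strictly higher level, the SIR is at most 2, and $f(2)<2\cdot10^{-16}$. Otherwise the SIR is at least $100/1.04>96$, and $1-f(96)<10^{-18}$.

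Put $\pi_j=1-(1-\beta)q_j\in[\beta,1]$. Up to an error of $2\cdot10^{-16}$, the success probabilities are:

| User | Low level | High level |
|---|---|---|
| 1 | $\beta^2$ | $\pi_2\pi_3$ |
| 2 | $\beta\pi_1$ | $\pi_3$ |
| 3 | $\pi_2$ | $1$ |

Introduce the coordinates

$$z_1=-\ln(4\pi_1),\qquad z_2=-\ln(2500\pi_2),\qquad z_3=-\ln(16\pi_3).$$

Each $z_i$ increases with $q_i$, and its range contains $[-1,1]$. Let $L_i=\ln(u_i^{\rm hi}/u_i^{\rm lo})$. The table gives

$$L(z)=Jz+\omega(z),\qquad J=\begin{pmatrix}0&-1&-1\\1&0&-1\\0&1&0\end{pmatrix}. \tag{17}$$

The errors in the table are affine in each $q_j$, so their derivatives in $z_j$ are below $5\cdot10^{-16}$. The entries are at least $10^{-8}$, and their logarithmic derivatives in $z_j$ are at most 1 in absolute value. Hence the components of $\omega$ and their first partial derivatives are below $\eta=10^{-6}$ in absolute value.

*Uniqueness.* At an equilibrium, $z_i$ is maximal if $L_i>0$ and minimal if $L_i<0$. If $z_2>\eta$, then (17) makes $z_3$ maximal, then $z_1$ minimal, and then $z_2$ minimal, which is a contradiction. The case $z_2<-\eta$ is symmetric. Thus $|z_2|\le\eta$, so $L_2=0$ and $|z_1-z_3|\le\eta$.

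If $|z_3|>2\eta$, then $z_1$ is at its endpoint of opposite sign, which is again a contradiction. Every equilibrium is therefore interior and solves $L(z)=0$. Since $\|J^{-1}\|_\infty=3$, the derivative bound on $\omega$ makes $L$ injective. An equilibrium exists by Nash's theorem, so it is unique. It satisfies $q_2^*>0.99$.

*Small penalties.* Let $A$ be the Jacobian of (4) at $q^*$ for $\rho=0$. It is obtained from $\partial L/\partial z$ by multiplying on both sides by positive diagonal matrices. Its diagonal vanishes, because $L_i$ does not depend on $z_i$. Its determinant is negative, because $\det J=-1$.

The three eigenvalues thus have sum zero and nonzero product. None is purely imaginary, since a conjugate imaginary pair would force the third to vanish. At least one has positive real part. Solving Lyapunov's equation on the stable and unstable subspaces gives a quadratic form $V$ with

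$$\nabla V(v)\cdot Av\ge|v|^2\ \text{ for all } v,\qquad V(v_0)>0\ \text{ for some } v_0 .$$

Choose a small closed ball $U$ about $q^*$ and a small $\rho_0>0$. For $\rho\le\rho_0$, the difference $v$ of two solutions in $U$ satisfies $\frac{d}{dt}V(v)\ge|v|^2/2$. If $V(v)$ is initially positive, it grows exponentially, so one of the solutions must leave $U$. The closed set of points whose forward orbits stay in $U$ therefore meets each line parallel to $v_0$ at most once. It has measure zero, and so does the union of its preimages under the flow at integer times.

*Larger penalties.* At $q^*$ the first term of (4) vanishes. For user 2 the bracket equals $(1-\bar r_2^{\rm hi})(1-2q_2^*)<0$. After shrinking $U$, we have $\dot q_2\le-c'<0$ on $U$ for all $\rho\ge\rho_0$. No solution can then remain in $U$. ∎

Deleting user 3 gives a two-user game with only a mixed equilibrium, which is Category 3 of [2]. In it, user 1 prefers the power opposite to that of user 2, and user 2 prefers the same power as user 1.

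## VII. CONCLUSION

The usual fading laws never deprive the discrete power control game of a pure equilibrium, whereas independent idle periods can. With idle periods, the stability argument for DSLPC-II does not extend from two users to three. For many users, the equilibrium problem is PPAD-hard even in one lightly loaded cell.

The hard cells have a wide range of received powers, and their weak users rarely succeed. We have not proved hardness for a bounded power range, for constant additive error, or for two levels common to all users. Theorem 4 concerns the mean ODE and does not determine the stationary law of the stochastic iteration.
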